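# Banded Principal Support Vector Machines: Optimal Error Bounds for Deep Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu and Qiu (2025) bound the error of deep principal support vector machines by a complexity term plus the first power of the uniform approximation error. We replace each candidate function by a band around it and compare bands at their facing edges. For every convex Lipschitz loss, the resulting estimator satisfies an oracle inequality whose approximation term is at most the *squared* uniform error, and at most a multiple of the $L_1$ error. For the hinge loss, this term is optimal for every distribution of the approximation error. With ReLU networks in dimension $p$, the estimator adapts to Sobolev smoothness $W^{\beta,r}$. It attains the minimax rate $n^{-2\beta/(p+2\beta)}$, with no logarithmic factor, whenever $\beta>p/(2r)$. Below this threshold, on Sobolev balls that are compact in $L_2$, the minimax exponent for the hinge loss changes to $2\beta/(p+p/r)$, and the same estimator attains that exponent.

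## 1. Introduction

A response $Y$ often depends on a high-dimensional predictor $X\in\mathbb R^p$ through only a few features. Sufficient dimension reduction (SDR) looks for a low-dimensional map $\boldsymbol f$ with

$$Y\perp\!\!\!\perp X\mid \boldsymbol f(X). \tag{1}$$

Sliced inverse regression (Li, 1991) and its successors take $\boldsymbol f$ to be linear. Lee et al. (2013) formulated the nonlinear problem through $\sigma$-fields, and convergence rates are available for both kernel methods (Choi et al., 2026) and neural networks (Chen et al., 2024).

Principal support vector machines (Li et al., 2011) approach (1) by binarizing the response and fitting a variance-penalized classifier. Chen et al. (2025) extended them to general function classes and convex Lipschitz losses. For a class $\mathcal F_n$ of VC-type dimension $V$, their Theorem 4.6 states that the population objective $L$ satisfies

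$$L(\hat f,\hat t)-L(f^*,t^*)=\mathcal O\Big(\frac Vn\log\frac nV+\inf_{f\in\mathcal F_n}\|f-f^*\|_\infty+\frac{\log(1/\delta)}n\Big). \tag{2}$$

The left side controls the squared $L_2$ error of the estimated SDR function. For ReLU networks and a $\beta$-Hölder target, their Corollary 4.7 states the rate $n^{-2\beta/(p+2\beta)}\log n$ for both quantities.

The weak point of (2) is its approximation term. With the first power, (2) yields only $n^{-\beta/(p+\beta)}$ up to logarithms, and the proof of the corollary uses the square instead. Appendix A shows that the square is not valid for their estimator over general classes. It also shows that, for some admissible losses, no estimator reaches the stated rate in objective value, and that (2) needs an additional $n^{-1/2}$ term for the intercept.

Related analyses meet the same obstacle. For general Lipschitz losses, network bounds keep the first power (Shen et al., 2021) or assume that the excess risk is at most quadratic in the error (Farrell et al., 2021). The penalized hinge loss violates this assumption. For least squares, Ou and Bölcskei (2024) and Nagler (2026) removed the logarithm from the Hölder rate, and we claim no novelty in that case.

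This paper makes three contributions.

1. For every convex Lipschitz loss, we bound the squared $L_2$ error with the approximation term
$$\inf_{f}\inf_{\epsilon\ge0}\big\{\epsilon^2+B\,E(|f-f^*|-\epsilon)_+\big\},$$
where $B$ is the Lipschitz constant divided by the penalty parameter. The other constants are absolute. For the hinge loss, no estimator can improve this term, whatever the law of $|f-f^*|$.

2. We obtain the exact minimax rate for every such loss, adaptively, on all Sobolev balls with $\beta>p/(2r)$. These include Hölder balls of every order and classes of discontinuous functions. We show that the threshold is sharp for the hinge loss and find the minimax exponent below it.

3. We prove a corrected form of (2) for the objective value. Its approximation term is of smaller order than $\|f-f^*\|_\infty$ for every loss, and is quadratic for the hinge loss.

**Notations:** $P_n$ is the empirical measure. The norms of $L_q(P_X)$ and $L_2(P_n)$ are $\|\cdot\|_q$ and $\|\cdot\|_n$. We write $u_+=\max(u,0)$, and $[u]_b$ for the projection of $u$ onto $[-b,b]$. Covering numbers $N(\epsilon,\mathcal F,\|\cdot\|)$ use centers in $\mathcal F$. Constants $c,C>0$ may change between occurrences. Suprema and estimators are assumed measurable.

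## 2. Preliminaries

### 2.1. Nonlinear SDR by principal support vector machines

Let $\widetilde Y\in\{-1,1\}$ be a fixed binarization of $Y$, and put $\eta(x)=P(\widetilde Y=1\mid X=x)$. We observe $n$ independent copies of $(X,\widetilde Y)$. Throughout, $\lambda>0$ and $\rho$ is nondecreasing, convex and $L_\rho$-Lipschitz. The objective of Chen et al. (2025) is

$$L(f,t)=\lambda\operatorname{Var}f(X)+\lambda t^2+E\rho\big(-\widetilde Y\{f(X)-Ef(X)-t\}\big).$$

Set

$$B=L_\rho/\lambda,\qquad \ell(y,u)=\lambda u^2+\rho(-yu),\qquad R(f)=E\ell(\widetilde Y,f(X)).$$

Then $L(f,t)=R(f-Ef-t)$. For $\eta\in[0,1]$, let $\psi(\eta)$ minimize the conditional risk $\eta\ell(1,u)+(1-\eta)\ell(-1,u)$, and let $G(\eta,u)$ be the excess of this risk over its minimum. The first-order condition gives $|\psi|\le B/2$. Strong convexity and the Lipschitz property give

$$\lambda\{u-\psi(\eta)\}^2\le G(\eta,u)\le 3L_\rho|u-\psi(\eta)|, \tag{3}$$

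the first for all $u$ and the second for $|u|\le B$.

The objective determines $f^*$ only up to an additive constant. We take $f^*=\psi\circ\eta$ and $t^*=-Ef^*$. This function is unbiased for the central $\sigma$-field (Chen et al., 2025), and it is the SDR function to be estimated. Write

$$\mathcal E(f)=R(f)-R(f^*)=EG(\eta(X),f(X))\ge\lambda\|f-f^*\|_2^2 .$$

For the hinge loss $\rho(u)=(1+u)_+$, we have $B=1/\lambda$ and $\psi(\eta)=[(2\eta-1)/(2\lambda)]_1$.

### 2.2. Deep neural network

We use fully connected ReLU networks with unrestricted weights. The depth $\mathcal L$ is the number of hidden layers, and the width $\mathcal N$ bounds their sizes. Let $W^{\beta,r}$ be the Sobolev space on $[0,1]^p$, in the Slobodeckij sense for noninteger $\beta$. The case $r=\infty$ is the Hölder space.

Theorem 1 of Siegel (2023) states the following. Suppose that $\beta>0$, $1\le r,q\le\infty$ and $1/r-1/q<\beta/p$. For every $g\in W^{\beta,r}$ and $\mathcal L\ge 1$, some network $f$ of width $25p+31$ and depth $\mathcal L$ satisfies

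$$\|f-g\|_{L_q([0,1]^p)}\le C(p,\beta,r,q)\,\|g\|_{W^{\beta,r}}\,\mathcal L^{-2\beta/p}. \tag{4}$$

## 3. Motivation and Methodology

### 3.1. Banded estimation of the SDR function

Consider the hinge loss with $\lambda<1/2$. Where $|2\eta-1|>2\lambda$, the target sits at a kink and $G$ grows linearly. Where $|2\eta-1|<2\lambda$, it grows quadratically. A risk minimizer will therefore accept an error of order $\sqrt\epsilon$ on the second region to avoid an error $\epsilon$ on the first.

Intervals avoid this exchange. Suppose that an interval contains $f^*(x)$. Moving from an outside point to its nearest edge lowers the conditional risk by at least $\lambda$ times the squared distance moved, regardless of any kinks inside the interval.

Let $\mathcal F_1,\dots,\mathcal F_J$ be classes of $[-B,B]$-valued functions containing $0$, with complexities $V_1,\dots,V_J$ specified in Section 4. The range is no restriction, since clipping increases neither covering numbers nor the distance to $f^*$.

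A **band** $A$ consists of an index $m$, a center $f\in\mathcal F_m$, a number $\epsilon\in[0,2B]$ and functions $h_j\in\mathcal F_j$ for $m<j\le J$. It assigns to $x$ the interval

$$A(x)=[f(x)-w(x),\,f(x)+w(x)],\qquad w=\epsilon+\sum_{j>m}|h_j|.$$

The $h_j$ widen the band where the target is locally rough. Put $|A|_n=\epsilon+\sum_{j>m}\|h_j\|_n$ and

$$\operatorname{pen}(A)=|A|_n^2+\kappa\Big\{\frac{B^2V_m}{n}+B\sum_{j>m}\|h_j\|_n\sqrt{\frac{V_j}{n}}\Big\},$$

where $\kappa$ is a fixed, sufficiently large absolute constant. The procedure has two steps.

1. If $A(x)$ and $A'(x)$ are disjoint, let $a\in A(x)$ and $a'\in A'(x)$ be their closest points, and set
$$D_{A,A'}(x,y)=\ell(y,a)-\ell(y,a').$$
Otherwise set $D_{A,A'}(x,y)=0$.

2. Let $\hat A$ minimize, to within $\lambda B^2/n$, the criterion
$$S(A)=\lambda\operatorname{pen}(A)+\sup_{A'}\big\{P_nD_{A,A'}-\lambda\operatorname{pen}(A')\big\}.$$
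The **banded estimator** $\hat f$ is the center of $\hat A$.

With one class and zero widths, this reduces to empirical minimization of $R$.

Estimation by penalized pairwise comparison follows Birgé (2006) and Baraud et al. (2017); see also Audibert and Catoni (2011). The variable widths are related to chaining with brackets (Ossiander, 1987). Our addition is the comparison of losses at facing edges, with a quadratic charge for the width.

### 3.2. Rounded estimation for the objective value

A small objective value requires the output to land on the kinks. Define

$$\omega(\epsilon)=\sup_u\min_v\max\{G(\eta,v):|\psi(\eta)-u|\le\epsilon\},$$

with $\max\emptyset=0$. This function is nondecreasing, and a minimizing $v$ can be chosen within $\epsilon$ of $u$.

For $\epsilon>0$ and $i\in\mathbb Z$, let $v_i$ be such a minimizer for the center $i\epsilon$ and radius $2\epsilon$. Let $Q_\epsilon$ be the linear interpolant of the points $(i\epsilon,v_i)$, clipped to $[-B,B]$. Let $Q_0$ be the identity.

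The **rounded estimator** $\check f$ minimizes the empirical version of $R$, to within $\lambda B^2/n$, over

$$\mathcal G=\{Q_\epsilon\circ f:\ f\in\mathcal F_1,\ \epsilon\in\{0,2B/n,4B/n,\dots,2B\}\}.$$

Its intercept is $\check t=-P_n\check f$.

## 4. Theoretical Results

The general upper bounds need one condition on the classes.

**Assumption (covering).** We have $\log(en)\le V_1$, $V_{j+1}\ge2V_j$ and $V_J\le n$. Almost surely,

$$\log N\big(BV_1/(Jn),\mathcal F_j,\|\cdot\|_n\big)\le V_j\qquad(1\le j\le J).$$

Under the assumptions of (2), take $J=1$, add bounded intercepts and the zero function to $\mathcal F_n$, and clip. The assumption then holds with $V_1=CV\log(en/V)$, unless this exceeds $n$, in which case the bounds are trivial.

For a nonnegative random variable $\xi$, define

$$\mathcal K(\xi)=\inf_{\epsilon\ge0}\{\epsilon^2+B\,E(\xi-\epsilon)_+\}.$$

This is a quadratic variant of Peetre's $K$-functional between $L_\infty$ and $L_1$.

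**Theorem 4.1.** *Suppose that the covering assumption holds, and let $0<\delta<1$. Fix any nonrandom band $A$ with center $f$ and half-width $w$. With probability at least $1-\delta$,*

$$\|\hat f-f^*\|_2^2\le C\Big\{\operatorname{pen}(A)+B\,E(|f-f^*|-w)_++\frac{B^2\log(1/\delta)}n\Big\}, \tag{5}$$

*where $C$ is absolute. In particular, with probability at least $1-\delta$,*

$$\|\hat f-f^*\|_2^2\le C\min_{m}\Big\{\frac{B^2V_m}{n}+\inf_{f\in\mathcal F_m}\mathcal K(|f-f^*|)+\frac{B^2\log(1/\delta)}n\Big\}. \tag{6}$$

Since $(\xi-\epsilon)_+\le\epsilon^{1-q}\xi^q$, we have

$$\mathcal K(\xi)\le\|\xi\|_\infty^2,\qquad \mathcal K(\xi)\le2B^{2/(q+1)}\|\xi\|_q^{2q/(q+1)}\quad(1\le q<\infty). \tag{7}$$

Thus (6) keeps the stochastic terms of (2) and squares its approximation term. It also remains informative when uniform approximation is impossible.

One might hope for $\|f-f^*\|_2^2$, as in least squares. The next result rules out any essentially smaller function of the error distribution than $\mathcal K$.

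**Theorem 4.2.** *Consider the hinge loss with $\lambda\le1/4$, and let $\xi$ be any $[0,1]$-valued random variable. There are a design $P_X$ on $[0,1]^2$ and a class $\mathcal F$ of two functions with the following property. For every $n$ and every estimator $\tilde f$, not necessarily in $\mathcal F$, some distribution with this design satisfies both of the following:*

1. *$|f(X)-f^*(X)|$ is stochastically dominated by $\xi$ for some $f\in\mathcal F$.*
2. *$\|\tilde f-f^*\|_2^2\ge\mathcal K(\xi)/64$ with probability at least $1/3$.*

If $\xi=t$ with probability $t/B$ and $\xi=0$ otherwise, then $\mathcal K(\xi)=3t^2/4$. Hence every exponent in (7) is optimal.

We now turn to networks. Fix a width $\mathcal N\ge50p+62$, which holds for every width allowed by Chen et al. (2025). Let $\mathcal F_j$ consist of the networks of this width and depth $\mathcal L_j=2^j\lceil\log n\rceil$, clipped to $[-B,B]$. By Lemma B.2, for large $n$ the covering assumption holds with $V_j=C_{\mathcal N}\mathcal L_j^2$, where $J$ is the last index with $V_J\le n$.

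Let $\mathcal P(\beta,r,M)$ contain the distributions for which $P_X$ has density at most $M$ on $[0,1]^p$, and $f^*$ agrees $P_X$-almost everywhere with a function of $W^{\beta,r}$ norm at most $M$. The estimator does not use $\beta$, $r$ or $M$.

**Corollary 4.3.** *Let $\beta>0$ and $1\le r\le\infty$ satisfy $\beta/p>1/r-1/2$. For every loss $\rho$, every $\zeta>0$ and all large $n$,*

$$\sup_{\mathcal P(\beta,r,M)}E\|\hat f-f^*\|_2^2\le
\begin{cases}C\,n^{-\frac{2\beta}{p+2\beta}},&\beta>\dfrac p{2r},\\[2mm] C_\zeta\, n^{-\frac{2\beta}{p+p/r}+\zeta},&\beta\le\dfrac p{2r}.\end{cases}$$

*If $\beta>p/r$, the density condition can be dropped, with Sobolev functions identified with their continuous versions. In that case, with probability at least $1-\delta$,*

$$\|\hat f-f^*\|_2^2\le C\Big\{n^{-\frac{2\beta}{p+2\beta}}+\frac{\log(1/\delta)}n\Big\}.$$

*The constants depend only on $p,\beta,r,M,\mathcal N,B$ and, where indicated, $\zeta$.*

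The setting of Chen et al. (2025) is $r=\infty$ and $\beta\le1$. There the corollary gives the rate of Stone (1982) for every admissible loss. It has no logarithm, and the confidence term is additive.

**Theorem 4.4.** *Let $M$ be sufficiently large. For all large $n$, the minimax risk $\inf_{\tilde f}\sup_{\mathcal P(\beta,r,M)}E\|\tilde f-f^*\|_2^2$ is at least*

1. *$c\,n^{-2\beta/(p+2\beta)}$, for every loss with nonconstant $\psi$;*
2. *$c_\zeta\,n^{-2\beta/(p+p/r)-\zeta}$ for every $\zeta>0$, for the hinge loss with $\lambda<1/2$.*

For this hinge loss, the minimax exponent in the range of Corollary 4.3 is therefore

$$\frac{2\beta}{p+\max(2\beta,\,p/r)}.$$

For example, on $W^{1,2}$ with $p=10$ it is $2/15$, whereas the regression exponent is $1/6$. Estimating the SDR function can thus be polynomially harder than regression with the same smoothness.

Finally, we return to the left side of (2).

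**Theorem 4.5.** *Suppose that the covering assumption holds with $J=1$. Put*

$$U=\frac{L_\rho B\{V_1+\log(1/\delta)\}}n+\inf_{f\in\mathcal F_1,\ \epsilon\ge0}\big\{\omega(2\epsilon)+L_\rho E(|f-f^*|-\epsilon)_+\big\}.$$

*With probability at least $1-\delta$, and with $C$ absolute,*

$$\mathcal E(\check f)\le CU,\qquad L(\check f,\check t)-L(f^*,t^*)\le CU+CL_\rho B\sqrt{\log(e/\delta)/n}.$$

*For every loss, $\omega(\epsilon)=o(\epsilon)$ as $\epsilon\to0$. For the hinge loss, $\omega(\epsilon)\le4\lambda\epsilon^2$ when $\epsilon<1$.*

For the hinge loss, the approximation term is thus at most $16\lambda\mathcal K(|f-f^*|)$ whenever $\mathcal K(|f-f^*|)<1/4$. When $\lambda\le1/4$, this is optimal for $\mathcal E$ by Theorem 4.2 and (3).

## 5. Conclusions and Limitations

Comparing bands gives the optimal approximation term for principal support vector machines without smoothness of the loss. With deep networks it gives adaptive minimax rates, and for the hinge loss it reveals a change of exponent at $\beta=p/(2r)$.

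Our guarantees concern modified estimators, which Example 1 shows to be necessary for general classes. The banded criterion is a nonconvex min–max problem, and we provide neither an efficient algorithm nor experiments. For $\beta\le p/(2r)$ we determine the exponent but not subpolynomial factors. As in Chen et al. (2025), the binarization is fixed and the subsequent principal component step is not analyzed.

## A. Additional materials

### A.1. Illustrative examples

The first two examples use the hinge loss with $\lambda=1/4$. The one-sided derivatives at the minimizers give $G(1,u)\ge|u-1|/2$ and $G(0,u)\ge|u+1|/2$.

**Example 1: Risk minimization cannot square the approximation error.** Let $X$ be uniform on $\{-1,0,1\}$ and $\eta(x)=(1+x)/2$, so that $f^*(x)=x$. For $0<\epsilon<1$, take the class consisting of

$$f_1(x)=(1-\epsilon)x,\qquad f_2(x)=x+\sqrt\epsilon\,1\{x=0\}.$$

Then $\mathcal E(f_1+c)\ge\epsilon/3$ for every constant $c$, while $\mathcal E(f_2)=\epsilon/12$. By the law of large numbers, the estimator of Chen et al. (2025) selects $f_2$ with probability tending to one. Its squared error, even modulo constants, is then $2\epsilon/9$. However, $\|f_1-f^*\|_\infty^2=\epsilon^2$.

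**Example 2: The intercept costs $n^{-1/2}$.** Let $\widetilde Y=X\in\{-1,1\}$, so that $f^*(x)=x$. For every pair $(f,t)$,

$$L(f,t)-L(f^*,t^*)\ge\tfrac12E|f(X)-Ef-t-X|\ge\tfrac12|t+EX|.$$

The mean $EX$ cannot be estimated uniformly faster than $n^{-1/2}$, so the last term in Theorem 4.5 is necessary. With $\mathcal F_n=\{f^*\}$, the original estimator has $\hat t=-P_nX$. When $EX=0$, its excess objective is therefore at least $|P_nX|/2$, whereas (2) would give $\mathcal O(\log n/n)$.

**Example 3: The objective can converge more slowly than the SDR function.** Let

$$\rho(u)=(1+u)_++\int_0^{u_+}\sqrt{\min(v,1)}\,dv.$$

For small $u>0$, put $\eta_u=(1+2\lambda u+\sqrt u)/(2+\sqrt u)$. Differentiation gives

$$\psi(\eta_u)=u,\qquad \eta_u-\tfrac12\asymp\sqrt u,\qquad G(\eta_u,0)=\lambda u^2+(1-\eta_u)u^{3/2}/3.$$

By symmetry and convexity, $G(1-\eta_u,v)+G(\eta_u,v)$ is smallest at $v=0$. Apply Lemma B.3 to the pair $1-\eta_u,\eta_u$, with $u=n^{-\beta/(p+\beta)}$. The minimax value of $E\mathcal E(\tilde f)$ over a Hölder ball is then at least $c\,n^{-3\beta/(2p+2\beta)}$.

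The design in that lemma is known, so the bound also applies to $L(\tilde f,\tilde t)-L(f^*,t^*)$. When $p>2\beta$, it is polynomially larger than $n^{-2\beta/(p+2\beta)}$. Thus Corollary 4.3 cannot be deduced from any bound on the objective value.

## B. Proofs

In the proofs of Theorems 4.1 and 4.5, we divide functions by $B$ and replace $\rho(u)$ by $\rho(Bu)/(\lambda B^2)$. This makes $\lambda=L_\rho=B=1$, and $\ell(y,\cdot)$ is then $3$-Lipschitz on $[-1,1]$.

The first lemma is standard. Its proof uses the offset symmetrization of Liang et al. (2015).

**Lemma B.1.** *Let $V\ge1$, and let $\Phi$ be a class bounded by $b$ with $\log N(bV/n,\Phi,L_1(P_n))\le bV$ almost surely. For $\mu,z>0$, with probability at least $1-4e^{-z}$, every $\phi\in\Phi$ satisfies*

$$|(P_n-P)\phi|\le\mu P\phi^2+C\frac{V+z}n,\qquad P\phi^2\le3P_n\phi^2+C\frac{V+z}n,$$

*where $C=C(b,\mu)$.*

*Proof.* For $\nu>0$, let $Z=\sup_\phi\{(P-P_n)\phi-\nu(P+P_n)\phi^2\}$. Write $\phi_i$ for the value of $\phi$ at observation $i$. Jensen's inequality with a ghost sample, symmetrization by independent signs $s_i$, and Cauchy–Schwarz give

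$$Ee^{\nu nZ}\le E\exp\Big\{2\nu\sup_\phi\sum_i(s_i\phi_i-\nu\phi_i^2)\Big\}.$$

Given the sample, restricting the supremum to a net changes it by at most $CV$. For each member of the net, the exponential has conditional mean at most one. Hence $Ee^{\nu nZ}\le e^{CV}$, and $Z\le C(V+z)/n$ outside probability $e^{-z}$.

Apply this to the classes $\{\phi^2\}$ and $\{-\phi^2\}$ with $\nu=1/(2b^2)$. This gives the second claim and its counterpart with $P$ and $P_n$ exchanged. Applying it to $\Phi$ and $-\Phi$ with $\nu=\mu/4$ then gives the first claim. ∎

**Proof of Theorem 4.1.** Denote the fixed band by $\bar A$, with center $\bar f$ and half-width $\bar w$. Put $\bar e=(|\bar f-f^*|-\bar w)_+$. For another band $A$, let $\gamma_A(x)$ be the distance between the intervals $A(x)$ and $\bar A(x)$, and write $D_A=D_{A,\bar A}$.

Let $z=\log(10/\delta)$. We may assume $z\le n$, since the squared error is at most $4$.

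**Step 1: Conditional mean.** We claim that

$$E(D_A\mid X)\ge\gamma_A^2/2-6\bar e. \tag{8}$$

This is clear when the intervals meet. By symmetry, suppose that $A(x)$ lies above $\bar A(x)$, with facing edges $a>\bar a$. Both edges lie between the centers, hence in $[-1,1]$. The conditional mean is $G(\eta,a)-G(\eta,\bar a)$.

If $f^*(x)\le\bar a$, then $G(\eta,\cdot)$ has a nonnegative subgradient at $\bar a$. Strong convexity bounds the difference below by $\gamma_A^2$.

If $f^*(x)>\bar a$, then $f^*(x)-\bar a=\bar e(x)$. By (3),

$$G(\eta,a)+G(\eta,\bar a)\ge\gamma_A^2/2,\qquad G(\eta,\bar a)\le3\bar e.$$

This proves (8).

Writing $\bar A(x)=[\bar a_-,\bar a_+]$, we also have

$$D_A=\ell\big(y,\max(f-w,\bar a_+)\big)-\ell(y,\bar a_+)+\ell\big(y,\min(f+w,\bar a_-)\big)-\ell(y,\bar a_-).$$

Each difference is nonzero only when both of its arguments lie in $[-1,1]$. Consequently,

$$|D_A|\le3\gamma_A,\qquad |D_A-D_{A'}|\le6(|f-f'|+|w-w'|). \tag{9}$$

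**Step 2: Uniform deviation.** Condition on $X_1,\dots,X_n$, and put $\nu_n(\phi)=P_n\{\phi-E(\phi\mid X)\}$. If $|\phi(x,y)|\le b(x)$, Hoeffding's inequality gives

$$|\nu_n(\phi)|\le\|b\|_n\sqrt{2t/n} \tag{10}$$

outside probability $2e^{-t}$.

Given $A$, replace $f$ and the $h_j$ by members $f^\circ,h_j^\circ$ of the nets in the covering assumption. Replace $\epsilon$ by the nearest point $\epsilon^\circ$ of $\{0,2/n,\dots,2\}$. For $m\le j\le J$, let $A_j$ have center $f^\circ$ and half-width $\epsilon^\circ+\sum_{m<i\le j}|h_i^\circ|$. By (9),

$$|\nu_n(D_A-D_{A_J})|\le24V_1/n.$$

For fixed $j$, the tuple $(m,f^\circ,\epsilon^\circ,h_{m+1}^\circ,\dots,h_j^\circ)$ has at most

$$j(n+1)e^{V_1+\dots+V_j}\le e^{4V_j}$$

values. If $j=m$, the tuple determines $D_{A_m}$, which has envelope $3\gamma_{A_m}$. If $j>m$, it determines $D_{A_j}-D_{A_{j-1}}$, which has envelope $6|h_j^\circ|$.

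Apply (10) to all these functions with $t=5V_j+z$. The total failure probability is at most $2e^{-z}\sum_je^{-V_j}\le2e^{-z}$. Moreover,

$$\|\gamma_{A_m}\|_n\le\|\gamma_A\|_n+|A|_n+V_1/n,\qquad \|h_j^\circ\|_n\le\|h_j\|_n+V_1/(Jn).$$

Summing the increments and using $V_J,z\le n$, we obtain, simultaneously for all $A$,

$$|\nu_n(D_A)|\le C\Big\{\frac{V_1}n+\big(\|\gamma_A\|_n+|A|_n\big)\sqrt{\frac{V_m+z}n}+\sum_{j>m}\|h_j\|_n\sqrt{\frac{V_j}n}\Big\}.$$

For a sufficiently large absolute $\kappa$, the right side is at most

$$\tfrac14\|\gamma_A\|_n^2+\tfrac12\operatorname{pen}(A)+Cz/n.$$

Put $\Delta=6P_n\bar e+Cz/n$. Together with (8), this yields

$$P_nD_{A,\bar A}\ge\tfrac14\|\gamma_A\|_n^2-\tfrac12\operatorname{pen}(A)-\Delta\qquad\text{for all }A. \tag{11}$$

**Step 3: Comparison of the criteria.** Since $D_{\bar A,A}=-D_{A,\bar A}$, (11) gives $S(\bar A)\le\operatorname{pen}(\bar A)+\Delta$. Taking $A'=\bar A$ in the definition of $S(\hat A)$ gives

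$$S(\hat A)\ge\tfrac14\|\gamma_{\hat A}\|_n^2+\tfrac12\operatorname{pen}(\hat A)-\operatorname{pen}(\bar A)-\Delta.$$

As $S(\hat A)\le S(\bar A)+1/n$, it follows that

$$\|\gamma_{\hat A}\|_n^2+\operatorname{pen}(\hat A)\le C\{\operatorname{pen}(\bar A)+\Delta\}. \tag{12}$$

Pointwise, $|\hat f-f^*|\le\hat w+\gamma_{\hat A}+2\bar w+\bar e$. Also $\bar e^2\le2\bar e$, and $\|w\|_n^2\le\operatorname{pen}(A)$ for every band. Hence $\|\hat f-f^*\|_n^2$ obeys the bound in (12), with a larger constant.

**Step 4: Population error.** Apply Lemma B.1 to each class $\mathcal F_m-f^*$, with $z+V_m$ in place of $z$. Outside total probability $4e^{-z}$,

$$\|\hat f-f^*\|_2^2\le3\|\hat f-f^*\|_n^2+C(V_{\hat m}+z)/n.$$

The term $V_{\hat m}/n$ is controlled by (12). Bernstein's inequality gives $P_n\bar e\le2E\bar e+Cz/n$ outside probability $e^{-z}$. The failure probabilities sum to less than $\delta$, which proves (5).

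For (6), take all $h_j=0$ and choose $m,f,\epsilon$ nearly optimally. The restriction $\epsilon\le2$ costs nothing, because $|f-f^*|\le2$. ∎

**Proof of Theorem 4.2.** Assume that $\xi$ is not almost surely zero. Let $\epsilon>0$ solve $\lambda\epsilon^2=E(\xi-\epsilon)_+$, so that $\mathcal K(\xi)\le2\epsilon^2$. The measure

$$\frac{(t-\epsilon)_+}{2\lambda t^2}\,P_\xi(dt)$$

on $(0,1]$ has mass at most $1/2$. Put the remaining mass at zero, and let $T$ have the resulting law. Then $ET^2=\epsilon^2/2$.

Let $X=(T,T')$, with $T'$ uniform on $[0,1)$ and independent of $T$. Take

$$\mathcal F=\{f_1,f_2\},\qquad f_1=1-T/2,\qquad f_2=1-T.$$

Under $P_1$, set $E(\widetilde Y\mid X)=2\lambda f_1$. The target is then $f_1$, so the first property holds.

For the alternatives, put $k=2n^2$ and

$$\pi(t)=\frac{\lambda t}{1-2\lambda(1-t)}\le2\lambda t.$$

Given $u=(u_0,\dots,u_{k-1})\in[0,1)^k$, call $X$ *marked* if the fractional part of $kT'+u_{\lfloor kT'\rfloor}$ is less than $\pi(T)$. Under $P_u$, let $E(\widetilde Y\mid X)$ equal $1$ at marked points and $2\lambda f_2$ elsewhere. The target $f_u^*$ equals $1$ at marked points and $f_2$ elsewhere.

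For every $u$, the conditional probability of a mark given $T$ is $\pi(T)$. Hence, for $t\ge0$,

$$P(|f_2-f_u^*|>t)=E\pi(T)1\{T>t\}\le P(\xi>t).$$

So the first property holds for every $P_u$. Also,

$$\|f_u^*-f_1\|_2^2=ET^2/4\ge\mathcal K(\xi)/16. \tag{13}$$

Now draw $u$ uniformly. With probability at least $3/4$, the indices $\lfloor kT_i'\rfloor$ are distinct. Given such covariates, the marks are independent with probabilities $\pi(T_i)$. Since $\pi+(1-\pi)2\lambda f_2=2\lambda f_1$, the labels have the same conditional law as under $P_1$. Thus the mixture of the $P_u^n$ is within $1/4$ of $P_1^n$ in total variation.

Consider the event $\|\tilde f-f_1\|_2^2<\mathcal K(\xi)/64$. If its probability under $P_1$ is at most $2/3$, choose $P_1$. Otherwise it has probability at least $1/3$ under some $P_u$, and (13) with the triangle inequality completes the proof. ∎

The next count adapts arguments of Goldberg and Jerrum (1995) and Bartlett et al. (2019).

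**Lemma B.2.** *Let $\mathcal F$ be the networks of width $\mathcal N\ge p$ and depth $\mathcal L\ge\max(1,\log n)$, clipped to $[-B,B]$. Then $\log N(B/n^2,\mathcal F,\|\cdot\|_n)\le C_{\mathcal N}\mathcal L^2$.*

*Proof.* There are $\mathcal U=\mathcal N\mathcal L$ units and $\mathcal S\le C_{\mathcal N}\mathcal L$ parameters. For each sample point and each of the $2^{\mathcal U}$ formal activation patterns, the preactivations and the output are polynomials in the parameters of degree at most $\mathcal L+1$.

List all these preactivations. Also list the differences between each output and the $2n^2+1$ multiples of $B/n^2$ in $[-B,B]$. The list has at most $k=n2^{\mathcal U}(\mathcal U+2n^2+1)$ members.

By induction over layers, their signs determine the actual activation patterns. They therefore determine every clipped output to within $B/n^2$. Warren's bound (see Goldberg and Jerrum, 1995) implies that $k$ polynomials of degree at most $d$ in $\mathcal S$ variables have at most $(8edk)^{\mathcal S}$ sign patterns, zeros included. The logarithm of this number is at most $C_{\mathcal N}\mathcal L(\mathcal L+\log n)$. ∎

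**Proof of Corollary 4.3.** Put $s=\beta/p$, and choose $q\in[2,\infty]$ with $1/q>1/r-s$. Apply (4) at depth $\mathcal L_j-2$, and clip the result to $[-B/2,B/2]$ using one more layer. This gives $f_j\in\mathcal F_j$ with

$$\|f_j-f^*\|_q\le CV_j^{-s}. \tag{14}$$

If $s>1/r$, take $q=\infty$. Then (14) holds for every design. Use (6) and (7) with $V_m\asymp n^{1/(1+2s)}$. This gives the probability bound, and integrating its tail gives the expectation bound.

Now suppose $s\le1/r$, so that $q<\infty$. For a small $a\in(0,1)$, set

$$q'=q-a(q-2),\qquad \tau=n^{-s/\{1+s+\max(s,1/q')\}}.$$

If $2s>1/r$, choose $q$ and $a$ so that $q'>1/s$. Then $\tau^2=n^{-2s/(1+2s)}$. If $2s\le1/r$, then $q'<1/s$, and we can take $1/q'$ arbitrarily close to $1/r-s$. This makes $\tau^2\le n^{-2s/(1+1/r)+\zeta}$. In either case it suffices to prove a bound $C\tau^2$.

**Step 1: A band for the target.** Put $\theta_j=V_j^{-s}/\tau$, a decreasing geometric sequence. Let $m$ be the first index with $\theta_m\le1$, and $j_*$ the first with $\theta_{j_*}^{q'}\le\tau$. For large $n$,

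$$V_m\asymp\tau^{-1/s}\le n\tau^2,\qquad V_{j_*}\asymp\tau^{-(1+1/q')/s}\le n\tau,$$

so both indices are at most $J$.

Take the center $f_m$. For $m<j\le j_*$, set

$$\epsilon_j=\tau\theta_j^a,\qquad h_j=(|f_j-f_{j-1}|-\epsilon_j)_+.$$

Set $h_j=0$ for $j>j_*$, and $\epsilon=\tau+\sum_{j=m+1}^{j_*}\epsilon_j\le C\tau$. Each $h_j$ is bounded by $B$ and is computed by two parallel networks followed by one layer. Hence $h_j\in\mathcal F_j$, and these choices define a band $A$.

**Step 2: The part outside the band.** The half-width satisfies $w\ge\tau+|f_{j_*}-f_m|$. By (14),

$$E(|f_m-f^*|-w)_+\le\tau^{1-q}\|f_{j_*}-f^*\|_q^q\le C\tau\theta_{j_*}^q\le C\tau^2.$$

**Step 3: The penalty.** Since $q\ge2$,

$$\|h_j\|_2^2\le\epsilon_j^{2-q}\|f_j-f_{j-1}\|_q^q\le C\tau^2\theta_j^{q'}.$$

Minkowski's inequality gives $E|A|_n^2\le C\tau^2$. As $V_j=(\tau\theta_j)^{-1/s}$,

$$\sum_{j>m}E\|h_j\|_n\sqrt{V_j/n}\le C\tau^{1-1/(2s)}n^{-1/2}\sum_{j=m+1}^{j_*}\theta_j^{(q'-1/s)/2}.$$

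If $q'>1/s$, the last sum is bounded and $n^{-1/2}=\tau^{1+1/(2s)}$. If $q'<1/s$, the sum is at most $C\tau^{1/2-1/(2sq')}$ and $n^{-1/2}=\tau^{1/2+1/(2s)+1/(2sq')}$. In both cases the right side is at most $C\tau^2$.

Thus $E\operatorname{pen}(A)\le C\tau^2$. The estimator does not depend on $\delta$, so integrating the tail in (5) completes the proof. ∎

For the lower bounds, we record two facts. First, $H(u)=\rho(u)-\rho(-u)$ is nondecreasing and $2L_\rho$-Lipschitz. Adding two instances of (3) gives

$$2\lambda\{\psi(\eta')-\psi(\eta)\}^2\le(\eta'-\eta)\{H(\psi(\eta'))-H(\psi(\eta))\}.$$

Hence $\psi$ is nondecreasing and $B$-Lipschitz.

Second, divide $[0,1]^p$ into $k^p$ equal cubes. The *core* of a cube $I$ is the concentric cube with half its side length. Let $\varphi_I$ be a rescaled copy of one smooth $[0,1]$-valued bump, supported inside $I$ and equal to one on its core. If $\mathcal I$ contains a fraction $\pi$ of the cubes, then

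$$\Big\|\sum_{I\in\mathcal I}\varphi_I\Big\|_{W^{\beta,r}}\le Ck^\beta\pi^{1/r}. \tag{15}$$

For integer orders this follows by scaling. For other orders it follows from the interpolation inequality between adjacent integers.

**Lemma B.3.** *Let $\eta_0<\eta_1$ lie in a fixed compact subset of $(0,1)$. Suppose that $\Delta=\psi(\eta_1)-\psi(\eta_0)\in(0,1]$ and $n(\eta_1-\eta_0)^2\Delta^{p/\beta}\le C$. For sufficiently large $M$, every estimator satisfies*

$$\sup E\|\tilde f-f^*\|_2^2\ge c\Delta^2,\qquad \sup E\mathcal E(\tilde f)\ge c\min_v\{G(\eta_0,v)+G(\eta_1,v)\},$$

*where the suprema run over the members of $\mathcal P(\beta,r,M)$ with uniform design.*

*Proof.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Take $k=\lfloor\Delta^{-1/\beta}\rfloor$ and the targets

$$f_{\mathcal I}=\psi(\eta_0)+\Delta\sum_{I\in\mathcal I}\varphi_I.$$

Their norms are bounded by (15). Set $\eta=\eta_1$ on the cores of cubes in $\mathcal I$. Elsewhere, let $\eta(x)$ be the least point of $[\eta_0,\eta_1]$ that $\psi$ maps to $f_{\mathcal I}(x)$.

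If two choices of $\mathcal I$ differ in one cube, their sample laws have Kullback–Leibler divergence at most $Cn(\eta_1-\eta_0)^2k^{-p}\le C$. They therefore have common mass at least $e^{-C}/2$.

On the core of that cube, the two squared errors sum pointwise to at least $\Delta^2/2$. The two conditional excess risks sum to at least the stated minimum. Average over $\mathcal I$ and sum over the cores, whose total mass is $2^{-p}$. ∎

**Proof of Theorem 4.4.** For part 1, choose a compact subinterval of $(0,1)$ on which $\psi$ is nonconstant. Divide it into $\lceil n^{\beta/(p+2\beta)}\rceil$ equal pieces. By the pigeonhole principle and the Lipschitz property, the increment of $\psi$ on some piece is of order $n^{-\beta/(p+2\beta)}$. Lemma B.3 applies to its endpoints.

For part 2, we use priors with matching moments, as in Lepski et al. (1999). Fix an integer $l\ge1$, and put

$$k=\big\lceil(10n^{1+1/l})^{1/p}\big\rceil,\qquad \epsilon=c_lk^{-\beta/(1+1/r)},$$

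with $c_l>0$ small.

**Step 1: Two priors.** Let $a_i=2\lambda(1-i\epsilon)$ for $i=1,2$. Fix distinct nodes $z_0,\dots,z_l\in[2\lambda,1]$, with Lagrange polynomials $\Lambda_j$, and put $b_j=\Lambda_j(a_1)-\Lambda_j(a_2)$. Then $\sum_j|b_j|\le C_l\epsilon$. Every polynomial $F$ of degree at most $l$ satisfies

$$F(a_1)-F(a_2)=\sum_jb_jF(z_j).$$

Thus the measures

$$\delta_{a_1}+\sum_j(-b_j)_+\delta_{z_j},\qquad \delta_{a_2}+\sum_j(b_j)_+\delta_{z_j}$$

have equal moments of orders $0,\dots,l$. Normalize them to probability measures $\Pi_1$ and $\Pi_2$.

Let $X$ be uniform on the union of the cores, so that its density is at most $2^p$. Under hypothesis $i$, draw $Z_I\sim\Pi_i$ independently for each cube, and set $E(\widetilde Y\mid X)=Z_I$ on its core. With $\mathcal I=\{I:Z_I\ge2\lambda\}$, the target agrees on the cores with

$$1-i\epsilon+i\epsilon\sum_{I\in\mathcal I}\varphi_I.$$

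By Markov's inequality, with prior probability at least $0.9$ the fraction of cubes in $\mathcal I$ is at most $10C_l\epsilon$. On this event, (15) bounds the Sobolev norm by $2$, provided that $c_l$ is small. On the same event, for large $n$,

$$\|f^*-(1-i\epsilon)\|_2\le2\epsilon\sqrt{10C_l\epsilon}\le\epsilon/4. \tag{16}$$

**Step 2: Indistinguishability.** The probability that some cube receives more than $l$ observations is at most $n^{l+1}k^{-pl}\le0.1$. Otherwise, the conditional likelihood of the labels in each cube is a polynomial in $Z_I$ of degree at most $l$. The two mixtures then have the same conditional law. Their total variation distance is therefore at most $0.1$.

**Step 3: Reduction to testing.** Decide for the $i$ whose constant $1-i\epsilon$ is closest to $\tilde f$ in $L_2(P_X)$. Under one hypothesis, this test errs with probability at least $0.45$. On the event of Step 1, (16) shows that an error forces $\|\tilde f-f^*\|_2\ge\epsilon/4$.

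Hence the worst-case risk over $\mathcal P(\beta,r,M)$ is at least $0.35\,\epsilon^2/16$. Since

$$\epsilon^2\asymp n^{-(1+1/l)\,2\beta/(p+p/r)},$$

choosing $l$ large proves part 2. ∎

**Proof of Theorem 4.5.**

**Step 1: Approximation.** Since $|v_i-i\epsilon|\le2\epsilon$, the map $Q_\epsilon$ is $5$-Lipschitz. Suppose that $|u-\psi(\eta)|\le\epsilon$ and $u\in[i\epsilon,(i+1)\epsilon]$. Both endpoints are within $2\epsilon$ of $\psi(\eta)$, so $G(\eta,v_i)$ and $G(\eta,v_{i+1})$ are at most $\omega(2\epsilon)$. By convexity, the same bound holds after interpolation and clipping.

For general $u$, compare with the nearest point of $[\psi(\eta)-\epsilon,\psi(\eta)+\epsilon]$. This gives

$$\mathcal E(Q_\epsilon\circ f)\le\omega(2\epsilon)+15E(|f-f^*|-\epsilon)_+.$$

Rounding $\min(\epsilon,2)$ down to the grid adds at most $30/n$ to the right side.

**Step 2: Estimation.** The class $\mathcal G$ has a net of radius $5V_1/n$ and size at most $(n+1)e^{V_1}\le e^{2V_1}$. For $\phi_g=\ell(\widetilde Y,g)-\ell(\widetilde Y,f^*)$, (3) gives $P\phi_g^2\le9\mathcal E(g)$. Lemma B.1, with $\mu=1/18$ and $z=\log(10/\delta)$, yields

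$$\mathcal E(\check f)\le3\inf_{g\in\mathcal G}\mathcal E(g)+C(V_1+z)/n\le CU.$$

Next, $L(\check f,\check t)=R\{\check f+(P_n-P)\check f\}$. Apply Lemma B.1 to $\mathcal G-f^*$ and Hoeffding's inequality to $f^*$. They give

$$|(P_n-P)\check f|\le\|\check f-f^*\|_2^2+C(V_1+z)/n+\sqrt{2z/n}.$$

The first two terms are at most $CU$, and $\ell(y,\cdot)$ is $7$-Lipschitz on $[-3,3]$. This proves the second bound. The total failure probability is at most $10e^{-z}=\delta$.

**Step 3: The modulus.** Return to the original scale. Let $\mu$ be the distributional second derivative of $\rho(u)+\rho(-u)$, which is a finite measure. Suppose that $v$ and $\psi(\eta)$ lie in a closed interval $I$ of length $2\epsilon$. Integrating the derivative of the conditional risk from its minimizer gives

$$G(\eta,v)\le4\lambda\epsilon^2+2\epsilon\,\mu(I\setminus\{v\}).$$

Fix $a>0$. Only finitely many atoms of $\mu$ exceed $a$. For sufficiently small $\epsilon$, every such interval contains at most one of them, and its remaining mass is at most $2a$. Choose $v$ at that atom if there is one, and anywhere in $I$ otherwise. Since $a$ is arbitrary, $\omega(\epsilon)=o(\epsilon)$.

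For the hinge loss, $\mu=\delta_{-1}+\delta_1$. When $\epsilon<1$, the point $v$ can be chosen so that the last term vanishes. ∎
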